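\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\F}{_{\mathrm F}}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\gA}{\gamma_{\mathrm{REBK}}}
\newcommand{\gP}{\gamma_{\mathrm{RDBK}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\diag}{diag}

\title{Averaging versus projection in\\ randomized extended block Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudoinverse-free block Kaczmarz algorithms replace the projection onto a
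block of equations by a cheaper averaged step. We ask how much faster, per
iteration, the cheaper algorithm can converge. For blocks of size at most
$\tau$, the sharp speed-up in the mean square over optimally sampled exact
projections onto the same blocks is $1+\sqrt\tau$. The upper bound holds for
every linear system and every convergent choice of symmetric block weights.
The randomized extended block Kaczmarz algorithm of Du, Si, and Sun approaches
it on explicit matrices, where it also beats every ordering of the projections
by a factor of order $\sqrt\tau$. For this algorithm the sharp speed-up becomes
$2\tau$ if the projections must keep its sampling probabilities, and $2$ if
they may choose their own blocks.
\end{abstract}

\section{Introduction}

Kaczmarz algorithms solve a linear system
\[
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\]
by working on a few equations at a time. Strohmer and Vershynin \cite{SV}
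proved that random projections onto single equations converge exponentially
for consistent systems. Zouzias and Freris \cite{ZF} added a column iteration,
which gives convergence to the minimum norm least squares solution
$A^\dagger b$ of any system.

There are two standard block versions of this extended algorithm. Suppose that
a column block $\cJ$ and a row block $\cI$ are drawn at step $k$. The
randomized double block Kaczmarz (RDBK) algorithm of Needell, Zhao, and Zouzias
\cite{NZZ}, which builds on \cite{NT}, projects exactly:
\[
z^k=z^{k-1}-A_{:,\cJ}A_{:,\cJ}^\dagger z^{k-1},\qquad
x^k=x^{k-1}-A_{\cI,:}^\dagger(A_{\cI,:}x^{k-1}-b_\cI+z^k_\cI).
\]
The randomized extended block Kaczmarz (REBK) algorithm of Du, Si, and Sun
\cite{DSS} uses the averaged steps of Necoara \cite{Nec}:
\[
z^k=z^{k-1}-\alpha\frac{A_{:,\cJ}A_{:,\cJ}\T z^{k-1}}{\|A_{:,\cJ}\|\F^2},\qquad
x^k=x^{k-1}-\alpha\frac{A_{\cI,:}\T(A_{\cI,:}x^{k-1}-b_\cI+z^k_\cI)}{\|A_{\cI,:}\|\F^2}.
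\]
Its blocks come from fixed partitions and are drawn with probabilities
proportional to their squared Frobenius norms. It is proved in \cite{DSS} that
REBK converges for $0<\alpha<2/\beta_{\max}$, where $\beta_{\max}$ is the
largest value of $\|B\|_2^2/\|B\|\F^2$ over all row and column blocks $B$.
Related pseudoinverse-free algorithms are studied in \cite{DS,HX,MTMN}.

For a consistent system, the projection minimizes the next error among all
corrections in the row space of the block. Estimates based on one step
therefore favor projection, and averaging is usually justified by its lower
cost. Projection can indeed be much faster, as Goldshlager, Hu, and Lin
\cite{GHL} show for Gaussian data with a decaying spectrum. However, Table~2 of
\cite{DSS} records the opposite behavior. With $\alpha=2.25/\beta_{\max}$,
which is outside the proven range, REBK needs fewer iterations than RDBK, by
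factors between $1.2$ and $1.5$. How large can this factor be?

One might expect the answer to be $2$, since a projection can be over-relaxed
only by a factor below $2$. Entezari and Banerjee \cite{EB} analyze the gain
from over-relaxing randomized projections. Peng and Yin \cite{PY} optimize the
stepsizes for two orthonormal blocks visited cyclically, in which case the
steps are again relaxed projections. The exact mean square error of a single
algorithm and its optimal sampling were studied by Agaskar, Wang, and Lu
\cite{AWL}. The exact stability threshold was studied by D\'efossez and Bach
\cite{DB} and by Mulayoff and Michaeli \cite{MM}. To our knowledge, it has not
been shown that averaging can beat optimally sampled and relaxed projections by
a factor growing with the block size, and no sharp limit on its advantage is
known.

In this paper, we determine that limit. Let $\rho$ be the exact mean square
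convergence factor of an algorithm and let $\gamma=1-\rho$ be its \emph{gap}.
Consider the supremum of the speed-up $\gA/\gP$ over all matrices, all
partitions into blocks of size at most $\tau$, and all stepsizes for which REBK
converges. Its value depends on which parameters of RDBK are optimized:
\begin{center}
\begin{tabular}{llc}
\toprule
Blocks of RDBK & Probabilities of RDBK & $\sup\gA/\gP$\\
\midrule
those of REBK & those of REBK & $2\tau$\\
those of REBK & optimal & $1+\sqrt\tau$\\
any sets of size at most $\tau$ & optimal & $2$\\
\bottomrule
\end{tabular}
\end{center}
The middle line is the main result. Its upper bound holds for arbitrary
symmetric block weights. If RDBK may also optimize a relaxation parameter, the
supremum lies between $\frac12+\frac12\sqrt\tau$ and $1+\frac12\sqrt\tau$, so
over-relaxation does not account for the effect.

{\it Organization of the paper}. Section 2 introduces a common form of the two
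algorithms, proves the upper bounds, and shows that they are sharp. Section 3
evaluates the extremal example at moderate condition numbers. Section 4
contains concluding remarks.

{\it Notation}. The matrix $A$ has rank $r$ and no zero rows or columns. We
write $A_{\cI,:}$ and $A_{:,\cJ}$ for its row and column submatrices,
$A^\dagger$ for its pseudoinverse, and $b_\perp=(I-AA^\dagger)b$. The vector of
ones is $\one$, and $e_j$ is the $j$th coordinate vector. Symmetric matrices
carry the inner product $\langle X,Y\rangle=\tr(XY)$ and the semidefinite order
$\preceq$.

\section{The extended block Kaczmarz algorithm with symmetric weights}

A \emph{row scheme} is a finite list of triples $(p_i,\cI_i,W_i)$. Here $(p_i)$
is a probability vector, $\cI_i$ is a set of at most $\tau$ row indices, and
$W_i$ is a symmetric matrix of order $|\cI_i|$. The blocks may overlap or
repeat. A \emph{column scheme} $(p'_j,\cJ_j,W'_j)$ is a row scheme for $A\T$.
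Row iterations of this form with semidefinite weights appear in \cite{GHL}.

\begin{center}
\begin{tabular}{l}
\toprule
{\bf Algorithm 1:} Extended block Kaczmarz with symmetric weights\\
\midrule
\quad Choose $z^0\in b+\ran(A)$ and $x^0\in\ran(A\T)$.\\
\quad {\bf for} $k=1,2,\ldots$ {\bf do}\\
\qquad Draw $j=j_k$ from $(p'_j)$ and $i=i_k$ from $(p_i)$, all draws being independent\\
\qquad $z^k=z^{k-1}-A_{:,\cJ_j}W'_jA_{:,\cJ_j}\T z^{k-1}$\\
\qquad $x^k=x^{k-1}-A_{\cI_i,:}\T W_i(A_{\cI_i,:}x^{k-1}-b_{\cI_i}+z^k_{\cI_i})$\\
\bottomrule
\end{tabular}
\end{center}

REBK has $W_i=\alpha I/\|A_{\cI_i,:}\|\F^2$. RDBK with relaxation
$\omega\in(0,2)$ has $W_i=\omega(A_{\cI_i,:}A_{\cI_i,:}\T)^\dagger$. The column
weights are analogous. We regard the probabilities of RDBK as parameters, and
$\omega=1$ unless stated otherwise.

\subsection{The exact convergence factor}

Fix a row scheme. On the $r$-dimensional space $V=\ran(A\T)$, define
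\[
P_i=A_{\cI_i,:}^\dagger A_{\cI_i,:},\qquad
Q_i=A_{\cI_i,:}\T W_iA_{\cI_i,:},\qquad M_i=I-Q_i.
\]
Then $P_i$ is an orthogonal projector of rank at most $\tau$, and
$Q_i=P_iQ_iP_i$. The map
\[
\cT(X)=\sum_ip_iM_iXM_i
\]
is self-adjoint on the symmetric operators on $V$. We call its largest
eigenvalue $\rho$ the \emph{factor} of the scheme. Setting
\[
D_Q(X)=\|X\|\F^2-\tr\big((I-Q)X(I-Q)X\big)=2\tr(QX^2)-\tr(QXQX),
\]
we have
\begin{equation}\label{var}
1-\rho=\min_{\|X\|\F=1}\sum_ip_iD_{Q_i}(X).
\end{equation}
The first lemma collects standard facts about $\cT$; see \cite{AWL,DB,MM}. We
include the short proof.

\begin{lemma}\label{basic}
Every row scheme has the following properties.
\begin{itemize}
\item[\rm(i)] The operator norm of $\cT$ is $\rho$, and the minimum in
\eqref{var} is attained at some $X\succeq0$.
\item[\rm(ii)] Every unit vector $u\in V$ satisfies
$\E\|M_{i_k}\cdots M_{i_1}u\|_2^2\le\sqrt r\,\rho^k$. For some such $u$, the
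left side is at least $\rho^k$ for infinitely many $k$.
\item[\rm(iii)] Let $Y\succ0$. If $\cT(Y)\preceq\theta Y$, then
$\rho\le\theta$. If $\cT(Y)=\theta Y$, then $\rho=\theta$.
\item[\rm(iv)] Every unit vector $v\in V$ satisfies
$1-\rho\le2\sum_ip_iv\T Q_iv$.
\end{itemize}
\end{lemma}

\begin{proof}
If $X=\sum_ax_au_au_a\T$ is a spectral decomposition, then
\[
\langle X,\cT(X)\rangle=\sum_ip_i\sum_{a,c}x_ax_c(u_a\T M_iu_c)^2.
\]
Hence $|\langle X,\cT(X)\rangle|\le\langle|X|,\cT(|X|)\rangle$, which gives
(i). For the rest of the proof let $X\succeq0$ be an eigenvector for $\rho$.

The expectation in (ii) equals
$\langle I,\cT^k(uu\T)\rangle\le\sqrt r\,\rho^k$. Moreover,
$\sum_ax_a\tr\cT^k(u_au_a\T)=\rho^k\sum_ax_a$. So for each $k$ some $u_a$ gives
an expectation of at least $\rho^k$, and one of them does so infinitely often.
Part (iii) follows from $\rho\langle X,Y\rangle=\langle X,\cT(Y)\rangle$ and
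$\langle X,Y\rangle>0$. For (iv), insert $vv\T$ in \eqref{var}.
\end{proof}

Let $\rho_{\rm row}$ and $\rho_{\rm col}$ be the factors of the two schemes. We
define the factor and the gap of Algorithm 1 by
\[
\rho=\max(\rho_{\rm row},\rho_{\rm col}),\qquad\gamma=1-\rho.
\]
The next lemma justifies this definition. It uses the error splitting of
\cite{ZF,DSS}.

\begin{lemma}\label{ext}
Algorithm 1 converges in the mean square to $A^\dagger b$ from all admissible
starting vectors if and only if $\rho<1$. In that case
\[
\max_{x^0,z^0}\ \limsup_{k\to\infty}\big(\E\|x^k-A^\dagger b\|_2^2\big)^{1/k}=\rho.
\]
\end{lemma}

\begin{proof}
Put $d^k=x^k-A^\dagger b\in V$ and $f^k=z^k-b_\perp\in\ran(A)$. Let $M'_j$ be
the matrices of the column scheme. Since $f^k=AA^\dagger f^k$, we have
\begin{equation}\label{err}
f^k=M'_{j_k}f^{k-1},\qquad d^k=M_{i_k}d^{k-1}-Q_{i_k}A^\dagger f^k.
\end{equation}
Therefore
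\[
d^k=M_{i_k}\cdots M_{i_1}d^0-\sum_{l=1}^kM_{i_k}\cdots M_{i_{l+1}}Q_{i_l}A^\dagger f^l.
\]
By independence and Lemma \ref{basic}(ii), each term has mean square at most
$c\rho^k$, with $c$ independent of $k$ and $l$. Thus
$\E\|d^k\|_2^2\le c(k+1)^2\rho^k$.

Conversely, $f^0=0$ and a suitable $d^0$ give
$\E\|d^k\|_2^2\ge\rho_{\rm row}^k$ infinitely often. Now suppose that
$\rho_{\rm row}<1$. Then $\sum_ip_iQ_i^2\succ0$ on $V$, because a null vector
would contradict Lemma \ref{basic}(iv). Since $i_k$ is independent of $f^k$,
\eqref{err} gives constants $c_1,c_2$ with
\[
\E\|f^k\|_2^2\le c_1\E\|Q_{i_k}A^\dagger f^k\|_2^2
\le c_2\big(\E\|d^k\|_2^2+\E\|d^{k-1}\|_2^2\big).
\]
For a suitable $f^0$, the left side is at least $\rho_{\rm col}^k$ infinitely
often. Both assertions follow.
\end{proof}

\subsection{Upper bounds for the speed-up}

We compare the quadratic forms in \eqref{var}, as is done for reversible Markov
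chains in \cite{DSC}. Two lemmas are needed. The first says that the steps of a
convergent scheme are, on average, close to projections. It is a quantitative
form of the trace condition for stability in \cite{MM}.

\begin{lemma}\label{budget}
A row scheme with factor $\rho<1$ satisfies
$\sum_ip_i\|P_i-Q_i\|\F^2\le\tau\rho$.
\end{lemma}

\begin{proof}
Let $\tau_0=\min(\tau,r)$, so that $\tr P_i\le\tau_0$. We have
\[
D_{Q_i}(I)=2\tr Q_i-\tr Q_i^2=\tr P_i-\|P_i-Q_i\|\F^2.
\]
By \eqref{var}, $\sum_ip_iD_{Q_i}(I)\ge r(1-\rho)\ge\tau_0(1-\rho)$. Hence
$\sum_ip_i\|P_i-Q_i\|\F^2\le\tau_0\rho$.
\end{proof}

The second lemma compares one step with a projection. By Lemma
\ref{basic}(i), we need the comparison only for semidefinite $X$.

\begin{lemma}\label{local}
Let $P$ be an orthogonal projector, let $Q=PQP$ be symmetric, and let
$0<\omega<2$. For every $X\succeq0$,
\[
D_Q(X)\le\frac1\omega\max\Big(\lambda_{\max}(Q),\frac1{2-\omega}\Big)D_{\omega P}(X).
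\]
\end{lemma}

\begin{proof}
Split the space into the range and the null space of $P$. Write
$Q=\diag(Q_{11},0)$ and $N=I-Q_{11}$, and let $X_{11},X_{12}$ be the
corresponding blocks of $X$. Then
\begin{align*}
D_Q(X)&=\|X_{11}\|\F^2-\tr(NX_{11}NX_{11})+2\tr(Q_{11}X_{12}X_{12}\T),\\
D_{\omega P}(X)&=\omega(2-\omega)\|X_{11}\|\F^2+2\omega\|X_{12}\|\F^2.
\end{align*}
Both $NX_{11}N$ and $X_{11}$ are positive semidefinite, so the trace of their
product is nonnegative. Thus
$D_Q(X)\le\|X_{11}\|\F^2+2\lambda_{\max}(Q)\|X_{12}\|\F^2$. Comparing
coefficients proves the claim.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{main}
Suppose that Algorithm 1 has factor $\rho<1$ and gap $\gamma$. Run RDBK on the
same blocks, with row probabilities
\begin{equation}\label{q}
q_i\propto p_i\max\big(1,\lambda_{\max}(Q_i)\big)
\end{equation}
and the analogous column probabilities. Then
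\begin{equation}\label{mainineq}
\gamma<(1+\sqrt\tau)\,\gP\qquad\text{and}\qquad
\rho_{\rm RDBK}^{\,1+\sqrt\tau}\le\rho.
\end{equation}
Moreover, RDBK with $\omega=2(1+\sqrt\tau)/(2+\sqrt\tau)$ and suitable
probabilities on these blocks satisfies $\gamma<(1+\frac12\sqrt\tau)\,\gP$.
\end{theorem}

\begin{proof}
It suffices to prove each inequality for the row schemes and for the column
schemes separately. The two cases are identical. Let the given row scheme have
factor $t^2$, where $0\le t<1$, and put
\[
\sigma=\sqrt\tau,\qquad y_i=\max(\lambda_{\max}(Q_i)-1,0).
\]
If $y_i>0$, then $y_i$ is an eigenvalue of $Q_i-P_i$. Lemma \ref{budget}
therefore gives
\begin{equation}\label{y}
\sum_ip_iy_i^2\le\sigma^2t^2.
\end{equation}
For $\omega\in(0,2)$, set
\[
c_i=\frac1\omega\max\Big(\lambda_{\max}(Q_i),\frac1{2-\omega}\Big),\qquad
C=\sum_ip_ic_i,\qquad q_i=\frac{p_ic_i}C.
\]
Let $\hat\rho$ be the factor of the scheme that uses $\omega P_i$ with
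probability $q_i$, and let $X\succeq0$ attain its minimum in \eqref{var}. By
Lemma \ref{local},
\begin{equation}\label{compare}
1-t^2\le\sum_ip_iD_{Q_i}(X)\le C\sum_iq_iD_{\omega P_i}(X)=C(1-\hat\rho).
\end{equation}

Take $\omega=1$. Then $(q_i)$ is given by \eqref{q}. By \eqref{y} and the
Cauchy--Schwarz inequality, $C=1+\sum_ip_iy_i\le1+\sigma t<1+\sigma$. This
proves the first inequality in \eqref{mainineq}, and it also gives
\[
\hat\rho\le1-\frac{1-t^2}{1+\sigma t}=t\,\frac{\sigma+t}{1+\sigma t}.
\]
If $t=0$, the second inequality follows. Otherwise write $t=\exp(-2u)$ with
$u>0$, and let $\kappa=(\sigma-1)/(\sigma+1)\in[0,1)$. By the concavity of
$\tanh$ on $[0,\infty)$,
\[
\frac{\sigma+t}{1+\sigma t}=\frac{1+\kappa\tanh u}{1-\kappa\tanh u}
\le\frac{1+\tanh(\kappa u)}{1-\tanh(\kappa u)}=t^{-\kappa}.
\]
Hence $\hat\rho\le t^{1-\kappa}=(t^2)^{1/(1+\sigma)}$, as required.

Finally, take $\omega=(1+\sigma)/(1+\sigma/2)$, so that
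$1/(2-\omega)=1+\sigma/2$. Then
\[
\omega c_i=1+\max(y_i,\sigma/2)\le1+\frac\sigma2+\frac{y_i^2}{2\sigma}.
\]
By \eqref{y}, $C<(1+\sigma)/\omega=1+\sigma/2$, and \eqref{compare} gives the
last assertion.
\end{proof}

\begin{remark}\label{step}
By the second inequality in \eqref{mainineq}, the factor $1+\sqrt\tau$ bounds
the ratio of asymptotic iteration counts even when the gaps are not small. For
REBK, the probabilities \eqref{q} are
$q_i\propto\max(\|A_{\cI_i,:}\|\F^2,\alpha\|A_{\cI_i,:}\|_2^2)$. Inequality
\eqref{y} also shows that convergence of REBK requires
\[
\alpha\bar\beta<1+\sqrt\tau,\qquad
\bar\beta:=\sum_ip_i\frac{\|A_{\cI_i,:}\|_2^2}{\|A_{\cI_i,:}\|\F^2}.
\]
The matrices of Theorem \ref{sharp} have $\bar\beta=\beta_{\max}$ and show that
this constant is best possible.
\end{remark}

The other two upper bounds use the particular weights of REBK.

\begin{theorem}\label{other}
Suppose that REBK converges and has blocks of size at most $\tau$.
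\begin{itemize}
\item[\rm(a)] RDBK with the same blocks and probabilities satisfies
\[
\gA\le\max(1,\alpha\beta_{\max})\,\gP<2\tau\,\gP.
\]
\item[\rm(b)] There are distributions on the sets of at most $\tau$ rows and on
the sets of at most $\tau$ columns for which $\gA<2\,\gP$.
\end{itemize}
\end{theorem}

\begin{proof}
Again it suffices to treat the row scheme. Let its factor be $t^2$, where
$0\le t<1$.

(a) We have $\lambda_{\max}(Q_i)\le\alpha\beta_{\max}\le\alpha$. The first
inequality follows from Lemma \ref{local} with $\omega=1$, applied at a
semidefinite minimizer for the projection scheme. Since $\tr Q_i=\alpha$ and
$Q_i$ has rank at most $\tau$,
\[
0<\sum_ip_iD_{Q_i}(I)\le2\alpha-\alpha^2/\tau.
\]
Thus $\alpha<2\tau$, which gives the second inequality.

(b) If $r\le\tau$, the projection onto $r$ independent rows has gap $1$ and we
are done. Assume that $r>\tau$. Let $R_l$ be the orthogonal projector onto the
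span of row $l$. For $l\in\cI_i$, put $\pi_l=p_i$ and
$h_l=\alpha\|A_{l,:}\|_2^2/\|A_{\cI_i,:}\|\F^2$. Then
$Q_i=\sum_{l\in\cI_i}h_lR_l$ and $\sum_l\pi_l\le\tau$. Each cross term
$\tr(R_lXR_{l'}X)$ is the square of a real number, so
\begin{equation}\label{sub}
\sum_ip_iD_{Q_i}(X)\le\sum_l\pi_lD_{h_lR_l}(X).
\end{equation}
At $X=I$ this gives $\sum_l\pi_l(2h_l-h_l^2)\ge r(1-t^2)\ge\tau(1-t^2)$. Hence
$\sum_l\pi_l(h_l-1)^2\le\tau t^2$, and the Cauchy--Schwarz inequality yields
\[
C:=\sum_l\pi_l\max(1,h_l)\le\tau(1+t).
\]
Consider the scheme that projects onto the single row $l$ with probability
$q_l=\pi_l\max(1,h_l)/C$, and let $g$ be its gap. Using \eqref{sub} and Lemma
\ref{local} as in \eqref{compare}, we obtain
\[
g\ge(1-t^2)/C\ge(1-t)/\tau.
\]

Now draw $l_1,\ldots,l_\tau$ independently from $(q_l)$ and let
$\cS=\{l_1,\ldots,l_\tau\}$. Put $N_l=I-R_l$ and
$N_\cS=I-A_{\cS,:}^\dagger A_{\cS,:}$. Since $N_\cS N_l=N_\cS$ for $l\in\cS$,
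\[
\|N_\cS XN_\cS\|\F\le\|N_{l_\tau}\cdots N_{l_1}XN_{l_1}\cdots N_{l_\tau}\|\F.
\]
For every symmetric $Y$ we have
$\sum_lq_l\|N_lYN_l\|\F^2=\sum_lq_l\tr(N_lYN_lY)\le(1-g)\|Y\|\F^2$. Applying
this $\tau$ times gives
\[
\E\tr(N_\cS XN_\cS X)=\E\|N_\cS XN_\cS\|\F^2\le(1-g)^\tau\|X\|\F^2.
\]
Therefore the scheme that projects onto $\cS$ has gap at least
\[
1-(1-g)^\tau\ge1-\exp(-(1-t))>(1-t)-\tfrac12(1-t)^2=\tfrac12(1-t^2).\qedhere
\]
\end{proof}

\subsection{The sharpness of the bounds}

An example must control the row and column iterations with one stepsize. We
arrange this by symmetry. If $K$ has full column rank, then
\begin{equation}\label{lift}
A:=(KK\T)^{1/2}=KZ\T,\qquad Z=K(K\T K)^{-1/2},
\end{equation}
and the columns of $Z$ are an orthonormal basis of $\ran(A)$. In this basis,
the row schemes of REBK and RDBK for $A$ are those for $K$. We use the same
partition for rows and columns. Since $A$ is symmetric, the two schemes of REBK
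then coincide. The gap of RDBK is at most the gap of its row scheme, whatever
its column scheme is.

Lemma \ref{budget} indicates what an extremal block should do. It should
project exactly in $\tau-1$ directions and take a step of nearly $1+\sqrt\tau$
in the remaining one. We let only this last direction meet the slowest singular
vector, and we let the other blocks damp the overshoot.

Let $w_0,\ldots,w_\tau\in\R^\tau$ be the unit vertices of a regular simplex, so
that
\begin{equation}\label{simplex}
\sum_iw_i=0,\qquad\frac1{\tau+1}\sum_iw_iw_i\T=\frac I\tau,\qquad
w_i\T w_l=-\frac1\tau\quad(i\ne l).
\end{equation}
Choose orthogonal matrices $U_i$ with $U_iw_i=\one/\sqrt\tau$. For $L\ge1$ and
$0<\mu<1$, let $K$ consist of the $\tau+1$ row blocks
\begin{equation}\label{K}
K_i=U_i\begin{bmatrix}I+(\sqrt L-1)w_iw_i\T&\ \sqrt\mu\,w_i\end{bmatrix}
\in\R^{\tau\times(\tau+1)}.
\end{equation}
By \eqref{simplex},
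\begin{equation}\label{gram}
K\T K=(\tau+1)\diag\big((1+(L-1)/\tau)I,\ \mu\big),
\end{equation}
so $K$ has full column rank.

\begin{theorem}\label{sharp}
Let $1\le L<1+\sqrt\tau$, and let $A=(KK\T)^{1/2}$ be partitioned as in
\eqref{K}. All rows and columns of $A$ have the same norm. With
$\xi=\mu/(L+\mu)$, the following statements hold for every $b$.
\begin{itemize}
\item[\rm(a)] REBK with $\alpha=(L+\mu)/\beta_{\max}$ has as its factor the
largest eigenvalue of
\begin{equation}\label{two}
\begin{bmatrix}(L-1)^2/\tau&L\mu/\tau\\ L\mu&(1-\mu)^2\end{bmatrix}.
\end{equation}
In particular, $\gA=2\mu+O(\mu^2)$ as $\mu\to0$.
\item[\rm(b)] RDBK on these blocks, with any probabilities and any relaxation
$\omega$, has $\gP\le2\omega\xi$.
\item[\rm(c)] There are admissible starting vectors with
$\|x^0-A^\dagger b\|_2=1$ such that unrelaxed RDBK satisfies, for every
sequence of these blocks,
\[
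\|x^k-A^\dagger b\|_2^2\ge\big(1-(1+1/\tau)\xi\big)^{2k}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We have $K_iK_i\T=I+(L+\mu-1)\one\one\T/\tau$. So $A^2=KK\T$ has constant
diagonal, and the probabilities of REBK are uniform. Also
$\|K_i\|_2^2=L+\mu$, so the stated stepsize is $\alpha=\|K_i\|\F^2$. We work in
the basis \eqref{lift}.

(a) Here $Q_i=K_i\T K_i$, and hence
\[
M_i=\begin{bmatrix}(1-L)w_iw_i\T&-\sqrt{L\mu}\,w_i\\
-\sqrt{L\mu}\,w_i\T&1-\mu\end{bmatrix}.
\]
The off-diagonal block of $M_i\diag(aI,c)M_i$ is a multiple of $w_i$ with a
coefficient independent of $i$. It averages to zero by \eqref{simplex}, and we
find
\[
\cT\big(\diag(aI,c)\big)=
\diag\Big(\frac{(L-1)^2a+L\mu c}\tau\,I,\ \ L\mu a+(1-\mu)^2c\Big).
\]
The matrix \eqref{two} is nonnegative and irreducible, so its largest
eigenvalue has an eigenvector $(a,c)$ with positive entries. By Lemma
\ref{basic}(iii), this eigenvalue is the factor. The product of the
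off-diagonal entries is $O(\mu^2)$, and $(L-1)^2/\tau<1$. The eigenvalue is
therefore $(1-\mu)^2+O(\mu^2)$.

(b) The null space of $K_i$ is spanned by the unit vector
\[
n_i=\frac1{\sqrt{L+\mu}}\begin{bmatrix}-\sqrt\mu\,w_i\\ \sqrt L\end{bmatrix}.
\]
Thus $P_i=I-n_in_i\T$ and $e_{\tau+1}\T P_ie_{\tau+1}=\xi$ for every $i$. Apply
Lemma \ref{basic}(iv).

(c) Take $z^0=b_\perp$ and initial error $e_{\tau+1}$. Then $z^k=b_\perp$ for
all $k$, and the error after $k$ steps is
$n_{i_k}n_{i_k}\T\cdots n_{i_1}n_{i_1}\T e_{\tau+1}$. Put
$\theta=1-(1+1/\tau)\xi$, which lies in $(0,1)$. By \eqref{simplex}, each
$n_i\T n_l$ equals $1$ or $\theta$. Also
$n_i\T e_{\tau+1}=\sqrt{1-\xi}\ge\theta$. So the error has norm at least
$\theta^k$.
\end{proof}

\begin{remark}\label{limits}
Let $\mu\to0$ and then $L\to1+\sqrt\tau$. Parts (a) and (b) show that
$1+\sqrt\tau$ cannot be lowered in either inequality of \eqref{mainineq}, even
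if \eqref{q} is replaced by the optimal probabilities. Since $\omega<2$, they
also give the lower bound $(1+\sqrt\tau)/2$ for the supremum against relaxed
RDBK. By (c), speed-ups arbitrarily close to $(1+\sqrt\tau)\tau/(\tau+1)$ hold
against every rule for ordering the unrelaxed projections, including cyclic and
greedy rules.
\end{remark}

For the other two constants we create a small singular value by perturbation.

\begin{lemma}\label{slow}
Let $B\succeq0$ have no zero rows, and let $\Pi\ne0$ be an orthogonal projector
with $B\Pi=0$. Fix one partition for rows and columns, and a stepsize $\alpha$
for which REBK converges on $B$. Then, on $A_\varepsilon=B+\varepsilon\Pi$,
\[
\gA=\frac{2\alpha\varepsilon^2}{\|B\|\F^2}+O(\varepsilon^3)
\qquad(\varepsilon\downarrow0).
\]
\end{lemma}

\begin{proof}
Let $\Pi_0$ be the orthogonal projector onto $\ran(B)$. We work on
$V=\ran(B)\oplus\ran(\Pi)$, where $\Pi_0+\Pi=I$. If $E_i$ is the coordinate
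projector of the $i$th block, then
\[
p_i=\frac{\tr(E_iA_\varepsilon^2)}{\|A_\varepsilon\|\F^2},\qquad
Q_i=\frac{\alpha A_\varepsilon E_iA_\varepsilon}{\tr(E_iA_\varepsilon^2)},\qquad
H:=\sum_ip_iQ_i=\frac{\alpha A_\varepsilon^2}{\|A_\varepsilon\|\F^2}.
\]
These quantities are smooth at $\varepsilon=0$. We have $H\Pi=\nu\Pi$, where
$\nu=\alpha\varepsilon^2/\|A_\varepsilon\|\F^2
=\alpha\varepsilon^2/\|B\|\F^2+O(\varepsilon^4)$. Lemma \ref{basic}(iv) gives
$\gA\le2\nu$.

For the lower bound, put
\[
\Delta_\varepsilon(Y)=Y-\cT_\varepsilon(Y)=HY+YH-\sum_ip_iQ_iYQ_i.
\]
Since $\Pi A_\varepsilon=\varepsilon\Pi$, we have
$\Pi Q_i\Pi_0=O(\varepsilon)$ and $\Pi Q_i\Pi=O(\varepsilon^2)$. The inequality
$\|\Pi Q_iu\|_2^2\le2\|\Pi Q_i\Pi_0u\|_2^2+2\|\Pi Q_i\Pi u\|_2^2$ then gives a
constant $c>0$ with
\[
\Delta_\varepsilon(\Pi)\succeq(2\nu-c\varepsilon^4)\Pi-c\varepsilon^2\Pi_0.
\]
Because REBK converges on $B$, the series $Y_0=\sum_{k\ge0}\cT_0^k(\Pi_0)$
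converges. It satisfies $Y_0=\Pi_0Y_0\Pi_0\succeq\Pi_0$ and
$\Delta_0(Y_0)=\Pi_0$. Hence $\Delta_\varepsilon(Y_0)=\Pi_0+O(\varepsilon)$.
For $Y=\Pi+(c+1)\varepsilon^2Y_0\succ0$ we obtain, with another constant $c'$,
\[
\Delta_\varepsilon(Y)\succeq g\Pi+(\varepsilon^2-c'\varepsilon^3)\Pi_0,
\qquad g=2\nu-c'\varepsilon^3.
\]
The matrix $gY-g\Pi$ is supported on $\ran(B)$ and has norm
$O(\varepsilon^4)$. So $\Delta_\varepsilon(Y)\succeq gY$ for small
$\varepsilon$, and Lemma \ref{basic}(iii) gives $\gA\ge g$.
\end{proof}

\begin{theorem}\label{sharp2}
For every $\tau\ge1$, the constants $2\tau$ and $2$ in Theorem \ref{other} are
best possible.
\end{theorem}

\begin{proof}
Both examples have the form $A=B+\varepsilon vv\T$, where $v$ is a unit null
vector of $B$. Let $\cS$ be a set of rows for which $(B^2)_{\cS,\cS}$ is
nonsingular. Since $Av=\varepsilon v$ and $A^2\succeq B^2$,
\[
v\T A_{\cS,:}^\dagger A_{\cS,:}v
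=\varepsilon^2v_\cS\T\big((A^2)_{\cS,\cS}\big)^{-1}v_\cS
\le\varepsilon^2\varphi(\cS),\qquad
\varphi(\cS):=v_\cS\T\big((B^2)_{\cS,\cS}\big)^{-1}v_\cS.
\]
If RDBK draws such sets with probabilities $q_\cS$, Lemma \ref{basic}(iv) gives
\begin{equation}\label{phi}
\gP\le2\varepsilon^2\sum_\cS q_\cS\,\varphi(\cS).
\end{equation}

\emph{The constant $2\tau$.} Fix $0<\alpha<2\tau$ and set
\[
G=\begin{bmatrix}I_\tau\\ \delta e_1\T\\ \delta e_1\T\end{bmatrix},\qquad
B=(GG\T)^{1/2},\qquad v=\frac{e_{\tau+1}-e_{\tau+2}}{\sqrt2}.
\]
Use the blocks $\{1,\ldots,\tau\}$, $\{\tau+1\}$, and $\{\tau+2\}$. For $G$,
the matrices $Q_i$ are $(\alpha/\tau)I$, $\alpha e_1e_1\T$, and
$\alpha e_1e_1\T$. Each of the last two has probability $\delta^2/\|B\|\F^2$.
Thus $\cT(I)=(1-\alpha/\tau)^2I+O(\delta^2)$. By Lemma \ref{basic}(iii) and
\eqref{lift}, we can fix $\delta>0$ so that REBK converges on $B$. The values
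of $\varphi$ on the three blocks are $0$, $1/(2\delta^2)$, and $1/(2\delta^2)$.
With the probabilities of REBK, \eqref{phi} gives
$\gP\le(2+o(1))\varepsilon^2/\|B\|\F^2$. By Lemma \ref{slow}, the speed-up is
at least $\alpha-o(1)$. Now let $\alpha\to2\tau$.

\emph{The constant $2$.} Let $m=s\tau$ with $s\ge2$, let $v=\one/\sqrt m$, and
let $B=I-vv\T$. Use $s$ blocks of size $\tau$ and $\alpha=h\tau(1-1/m)$, where
$0<h<2$. For $B$ we have $Q_i=hB_{\cI_i,:}\T B_{\cI_i,:}\preceq hI$ and
$\sum_ip_iQ_i=(h/s)B$. Hence $\cT(I)\preceq(1-(2-h)h/s)I$ on $\ran(B)$, and
REBK converges on $B$. Lemma \ref{slow} gives
$\gA=2h\tau\varepsilon^2/m+O(\varepsilon^3)$. On the other hand, every set with
$|\cS|\le\tau$ has
\[
\varphi(\cS)=v_\cS\T(I-v_\cS v_\cS\T)^{-1}v_\cS
=\frac{|\cS|}{m-|\cS|}\le\frac\tau{m-\tau}.
\]
By \eqref{phi}, the speed-up against every distribution on such sets is at
least $h(1-1/s)-o(1)$. Now let $h\to2$ and $s\to\infty$.
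\end{proof}

\begin{remark}
The three suprema do not change if $A$ is required to be symmetric positive
definite. First, the matrix of Theorem \ref{sharp} also has the form
$B+\varepsilon vv\T$. Here $B$ is its value at $\mu=0$, $v=\one/\sqrt m$, and
$\varepsilon^2=(\tau+1)\mu$. With $\alpha=\tau-1+L$, REBK has factor
$(L-1)^2/\tau$ on $B$. Moreover $\alpha/\|B\|\F^2=1/(\tau+1)$ and
$\varphi(\cI_i)=1/((\tau+1)L)$.

In each of the three examples, replace $B$ by $B+\eta\Pi'$, where $\Pi'$
projects onto the null vectors of $B$ orthogonal to $v$. For small $\eta>0$,
REBK still converges by Lemma \ref{slow}. The values of $\varphi$ do not
increase, and all Frobenius norms are continuous in $\eta$. Letting
$\varepsilon\to0$ and then $\eta\to0$ in Lemma \ref{slow} and \eqref{phi} gives
the same lower bounds.
\end{remark}

\begin{remark}
Without symmetry of the weights, the speed-up of a row iteration is unbounded
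already for $\tau=2$. Let $A\in\R^{4\times3}$ have one block with rows
$e_1\T,e_2\T$ and one with rows $u_1\T,u_2\T$, where
$u_j=e_j+\varepsilon e_3$. Lemma \ref{basic}(iv) with $v=e_3$ shows that
projections onto these blocks have gap at most $4\varepsilon^2$.

Now draw the blocks uniformly, with $W_1=I$ and
$W_2=\varepsilon^{-2}\left[\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right]$.
Then $M_1=e_3e_3\T$ and $M_2=I-\varepsilon^{-2}u_2u_1\T$ are idempotent, and
$M_1M_2M_1=0$. Only $O(k^2)$ of the $2^k$ products of length $k$ are nonzero,
and they take at most five values. The mean square error is thus
$O(k^22^{-k})$ for each fixed $\varepsilon>0$.
\end{remark}

\section{Numerical results}

The limit $\mu\to0$ in Theorem \ref{sharp} might suggest that a large speed-up
needs severe ill-conditioning. Table \ref{tab} shows that it does not. We take
$\mu=0.01$ and $L=1+0.9\sqrt\tau$. The entries are evaluations of \eqref{gram}
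and of the formulas in Theorem \ref{sharp}; no simulation is involved.

The last two columns are lower bounds for the speed-up over unrelaxed RDBK. They
are $\gA/(2\xi)$ and $\gA/(1-\theta^2)$, where $\theta=1-(1+1/\tau)\xi$. For
$\tau=100$ the condition number is about $10$, and the gap of REBK is more than
nine times that of any sequence of exact projections onto the same blocks.

\begin{table}[ht]
\centering
\caption{REBK and RDBK on the matrices of Theorem \ref{sharp}.}\label{tab}
\medskip
\begin{tabular}{rrcccccc}
\toprule
&&&&&&\multicolumn{2}{c}{speed-up against}\\
$\tau$&$m=n$&$\|A\|_2\|A^\dagger\|_2$&$\alpha\beta_{\max}$&$\gA$&$2\xi$
&any sampling&any order\\
\midrule
4&20&12.0&2.81&0.01876&0.00712&2.63&2.11\\
9&90&11.4&3.71&0.01901&0.00539&3.52&3.17\\
25&650&10.9&5.51&0.01919&0.00363&5.28&5.08\\
100&10100&10.4&10.01&0.01931&0.00200&9.66&9.57\\
\bottomrule
\end{tabular}
\end{table}

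\section{Concluding remarks}

An exact block projection is the best single step, but a sequence of such
projections can be slower than a sequence of averaged steps. On fixed blocks of
size at most $\tau$ with optimal sampling, the sharp factor is $1+\sqrt\tau$.
The scalar weights of REBK already approach it, and no symmetric weights exceed
it. The advantage of REBK falls to the sharp factor $2$ when the projections
may regroup the rows and columns.

These results concern mean square rates with fixed weights and independent
sampling. They do not cover adaptive stepsizes or momentum. Against optimally
relaxed projections, we have determined the constant only up to an additive
$1/2$. It would also be useful to identify applications in which the slow left
singular vectors align with the dominant directions of the blocks, as they do
in \eqref{K}.

\end{document}
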